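\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vinf}{V_\infty}
\newcommand{\Vn}{V(\mathrm{SMOTE}_n)}
\newcommand{\eps}{\varepsilon_\infty}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemmaE}{Lemma E}
\newtheorem*{lemmaS}{Lemma S}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\bfseries SMOTE rarely leaves the set it starts in:\\
a counting proof of the invalidity floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When two classes overlap, collecting more data does not make SMOTE's synthetic points
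reliably minority. This is the invalidity-floor theorem of Hassanat, Tarawneh and
Altarawneh, whose proof imports a limit theorem for the law of SMOTE. We prove the floor and
the imported limit directly. For a continuous posterior one count suffices: with $n$ minority
points and $K$ neighbours, SMOTE starts in a given ball and ends outside the ball of triple
radius with probability at most $K/n$. No law of large numbers, tail bound or portmanteau
theorem is used, and the sample need not even be independent. The theorem's remaining clause,
convergence on every Borel set, takes one linear change of variables. For Lebesgue densities
that step also removes the continuity hypothesis. The proof covers unbounded densities,
unbounded supports and every $K=o(n)$.
\end{abstract}

\section{Introduction}

A bank has few confirmed frauds and enlarges the list with SMOTE \citep{chawla}. Each new
record is made by picking a real fraud, the \emph{seed}, and moving it part of the way toward
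one of its $K$ nearest fellow frauds. Some seeds lie where legitimate payments are the
likelier explanation. Unless the move carries them out of that region, the new records lie
there too.

Hassanat, Tarawneh and Altarawneh \citep[Theorem~1]{hassanat} make this quantitative. Write
$f_1$ for the minority density, $\eta$ for the minority posterior, and $Z$ for a SMOTE point
built from $n$ minority examples with $K$ fixed. Their theorem has three clauses. The
probability that $Z\in B$ tends to $\int_Bf_1$ for every Borel set $B$. For continuous $\eta$,
the \emph{validity} $\E[\eta(Z)]$ tends to $\Vinf=\int\eta f_1$. Finally
$1-\Vinf\ge\eps/2$, where $\eps$ is the minority mass of $\{\eta<\frac12\}$.

The last clause is Markov's inequality. The work is in the two limits, which the original
proof obtains from Sakho, Malherbe and Scornet \citep[Theorem~3.2]{sakho} and the portmanteau
theorem. A simpler proof therefore has to replace that citation. We do so by bounding how
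often the move from the seed to $Z$ leaves a given set.

\emph{What ``every Borel set'' adds.} The first clause is stronger than convergence in
distribution, and closeness of $Z$ to its seed does not imply it. A generator that rounds the
seed to the grid $n^{-1}\mathbb Z^d$ makes vanishing moves, yet all its output lies in the null
set $\mathbb Q^d$. A proof at full strength must exclude such concentration for SMOTE.

This note gives \textbf{(i)} a pigeonhole count (Lemma~E) that alone yields convergence in
distribution and the limit of the validity, and \textbf{(ii)} a change of variables (Lemma~S)
that yields the Borel clause and the same limit for discontinuous posteriors. We explain both
in \S\ref{sec:escape} and compare with earlier arguments in \S\ref{sec:compare}. The complete
proof is in the Supplementary Information.

\section{An escape probability and two bounds}
\label{sec:escape}

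\paragraph{One quantity carries the theorem.}
The seed $X$ has density $f_1$ exactly, at every sample size. Define the \textbf{escape
probability} of a set by
\[
e_n(B)=\P(X\in B,\ Z\notin B).
\]
The error in the mass of $B$ is inflow minus outflow, $e_n(B^c)-e_n(B)$. The error in the
validity is at most the integral over $t$ of the escape probabilities of $\{\eta<t\}$ and
$\{\eta>t\}$, and these sets are open when $\eta$ is continuous.

\paragraph{Sparse balls supply few seeds.}
A ball containing more than $K$ sample points gives each of them $K$ close neighbours, so
moves that start there are short. A ball containing at most $K$ sample points supplies the
seed with probability at most $K/n$. Finitely many balls lying well inside an open set carry
almost all its mass, so escape from an open set is rare (Lemma~E).

\paragraph{Small sets receive little mass.}
Moving toward a neighbour never worsens that neighbour's rank. Hence, once the interpolation
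weight and the other sample points are fixed, an output can be reached through at most $K$
neighbours. Each is selected with probability $1/K$, and the two factors cancel (Lemma~S).
A Borel set lies inside an open set of slightly larger volume, so escape from a Borel set is
rare as well.

\section{The floor needs no limit theory}
\label{sec:compare}

\paragraph{The existing routes.}
Sakho et al.\ state their limit for $K/n\to0$, under a standing assumption of a density with
bounded support. They also bound $\|Z-X\|$ \citep[Theorem~3.4]{sakho} through the explicit
SMOTE density of Elreedy, Atiya and Kamalov \citep{elreedy}. Kamalov, Sulieman and Pedrycz
\citep{kamalov} show that $Z-X\to0$ in probability on the real line for fixed $K$, using a
binomial tail estimate and a compact truncation. Ahmad et al.\ \citep{ahmad} and Xia and
Klusowski \citep{xia} pursue finite-sample risk bounds, with heavier tools and further
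hypotheses.

The shortest route we know to the second clause uses the classical lemma on neighbour
distances \citep{coverhart,biau}. One shows that the seed almost surely lies in the support,
conditions on it, and applies the law of large numbers to the number of points near it. The
$K$th neighbour distance then tends to zero, and this convergence is passed through $\eta$.

\paragraph{What is removed.}
Lemma~E conditions on the sample and uses only the uniform choice of seed. It never has to
show that any ball is well populated, because an underpopulated ball is rarely selected. The
support argument, the law of large numbers and independence all drop out, and the conclusion
is already in the form the theorem needs. For the Borel clause, which no distance estimate
can give by itself, Lemma~S needs neither the SMOTE density nor the distribution of any order
statistic.

\paragraph{What is borrowed.}
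The theorem and its final inequality are due to \citep{hassanat}, and the limit statement to
\citep{sakho}. Comparing $Z$ with its seed appears in \citep{sakho,kamalov}. Covering counts
are standard in nearest-neighbour theory, including for dependent samples
\citep{kulkarni,gyorfi}. The rank observation says that the region having a given site among
its $K$ nearest is star-shaped, a known fact about higher-order Voronoi diagrams
\citep{aurenhammer}; see also \citep[Lemma~5.6]{chang}. Passing from continuous to measurable
functions by a bound uniform in $n$ follows Stone \citep{stone}. Our contribution is the short
proof assembled from these ideas. We have not seen Lemma~S stated before.

\section{Scope and limitations}

\paragraph{The Borel clause needs its Lebesgue setting.}
The framework of \citep{hassanat} allows any dominating measure. We prove convergence in
distribution, the validity limit and the floor in that generality. The Borel clause must be
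read for Lebesgue densities, as in \citep{sakho}, because it can otherwise fail. If the
minority law is uniform on a circle, then $Z$ almost surely lies inside a chord and misses the
circle.

\paragraph{Other boundaries.}
We recover the decomposition called Principle~D in \citep{hassanat}. Its accompanying comment
on downstream information gain is not part of Theorem~1, and we make no claim about it. Our
account of \citep{sakho} rests on its main text. As we recall it, its appendix proof of
Theorem~3.2 goes through the neighbour-distance lemma, but we have not re-examined that proof.

\section{Discussion}

SMOTE inherits the floor from its seeds. For a continuous posterior the proof uses only that
the seed is chosen uniformly and moves no farther than its $K$th neighbour distance, so every
oversampler with these two properties has the same limiting validity when $K=o(n)$. The
straight segment and the uniform choice of neighbour enter only through Lemma~S.

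\section*{Methods}

Besides basic integration (Fubini, bounded convergence and linear change of variables), the
proof uses one textbook fact, the regularity of Lebesgue measure $\lambda$: for every Borel
$B\subseteq\R^d$ and $\gamma>0$ there is an open $O\supseteq B$ with
$\lambda(O\setminus B)\le\gamma$.

\clearpage
\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large\bfseries Supplementary Information\end{center}

\section{Formal framework}

\paragraph{Setup.}
The classes have positive priors $\pi_1\le\pi_0$ and densities $f_1,f_0$ with respect to a
measure $\nu$ on $\R^d$. Put $\rho=\pi_0/\pi_1$ and let $\mu=f_1\,d\nu$ be the minority law.
The posterior is a Borel function $\eta:\R^d\to[0,1]$ equal to
$\pi_1f_1/(\pi_1f_1+\pi_0f_0)$ wherever the denominator is positive.

The minority sample $X_1,\dots,X_n$ is i.i.d.\ with law $\mu$, and $1\le K<n$. (Our $n$ is
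$n_1$ in \citep{hassanat}.) SMOTE draws $I$ uniformly from $\{1,\dots,n\}$ and $U$ uniformly
from $(0,1)$, independently of each other and of the sample. It then draws $J$ uniformly from
the $K$ indices $j\ne I$ whose points are nearest to $X_I$, with ties broken by index. The seed
and the synthetic point are
\[
X=X_I,\qquad Z=Z_{K,n}=(1-U)X+UX_J.
\]
In particular $X\sim\mu$.

\begin{definition}[validity and escape]
$\Vn=\E[\eta(Z)]$, $\Vinf=\E[\eta(X)]$, and $e_n(B)=\P(X\in B,\ Z\notin B)$.
\end{definition}

\section{The two bounds}

\begin{lemmaE}[escape from an open set is rare]
If $K/n\to0$, then $e_n(O)\to0$ for every open $O\subseteq\R^d$.
\end{lemmaE}

\begin{proof}
Let $Q$ be an open ball of radius $r$ whose concentric open ball of radius $3r$ lies in $O$.
Condition on the sample. If $Q$ contains more than $K$ sample points, a seed in $Q$ has its $K$
nearest neighbours within distance $2r$, so $\|Z-X\|<2r$ and $Z\in O$. Otherwise the seed is
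drawn from $Q$ with probability at most $K/n$. Hence
\[
\P(X\in Q,\ Z\notin O)\le K/n.
\]
A nonempty $O$ is a countable union of such balls $Q_1,Q_2,\dots$ (take rational centres and
radii). Therefore
\[
e_n(O)\le mK/n+\mu\big(O\setminus(Q_1\cup\dots\cup Q_m)\big).
\]
Let $n\to\infty$ and then $m\to\infty$.
\end{proof}

\noindent The second lemma is used only for part~(b) of the theorem.

\begin{lemmaS}[small sets receive little mass]
Let $\nu=\lambda$ and $W=f_1(X)/(1-U)^d$. For every Borel set $A$ and every $M>0$,
\[
\P(Z\in A,\ W\le M)\le M\lambda(A).
\]
\end{lemmaS}

\begin{proof}
Condition on $I$, on $U=u$ and on the points $X_j$ with $j\ne I$. The seed still has density
$f_1$. Let $C_j$ be the set of $x\in\R^d$ for which $X_j$ is among the $K$ nearest of these
points, with ties broken by index. Then $\sum_j\one_{C_j}=K$ everywhere.

The map $T_jx=(1-u)x+uX_j$ has Jacobian $(1-u)^d$ and sends $C_j$ into itself. Indeed, moving
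from $x$ to $T_jx$ reduces the distance to $X_j$ by the full length of the move, and the
distance to any other point by at most that length, so no point overtakes $X_j$.

A seed $x\in C_j$ selects $J=j$ with probability $1/K$, and $W\le M$ means
$f_1(x)\le M(1-u)^d$. The conditional probability of $\{Z\in A,\ W\le M\}$ is thus at most
\begin{align*}
\frac MK\sum_j\int_{C_j}\one_A(T_jx)\,(1-u)^d\,dx
&=\frac MK\sum_j\lambda(A\cap T_jC_j)\\
&\le\frac MK\sum_j\lambda(A\cap C_j)=M\lambda(A).\qedhere
\end{align*}
\end{proof}

\section{The floor}

\begin{assumption}[Overlap]
$\eps:=\mu\{f_1/f_0<\rho\}>0$.
\end{assumption}

\begin{theorem}[invalidity floor]
Let $n\to\infty$ with $K$ fixed or, more generally, with $K/n\to0$.
\begin{itemize}
\item[\textbf{(a)}] $Z_{K,n}$ converges in distribution to $\mu$, and $\Vn\to\Vinf$ if $\eta$
is continuous.
\item[\textbf{(b)}] If $\nu=\lambda$, then $\P(Z_{K,n}\in B)\to\int_Bf_1\,dx$ for every Borel
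set $B$, and $\Vn\to\Vinf$ whether or not $\eta$ is continuous.
\item[\textbf{(c)}] Under Overlap, $1-\Vinf=\int(1-\eta)f_1\,d\nu\ge\eps/2>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) For $a,b\in[0,1]$ we have $|a-b|=\int_0^1\big(\one[a<t\le b]+\one[b\le t<a]\big)\,dt$.
Take $a=h(X)$ and $b=h(Z)$ for a Borel function $h:\R^d\to[0,1]$. By Fubini,
\begin{equation}
\E|h(Z)-h(X)|=\int_0^1\big[e_n(\{h<t\})+e_n(\{h>t\})\big]\,dt.
\label{eq:levels}
\end{equation}
If $h$ is continuous, both sets are open, so the integral tends to $0$ by Lemma~E and bounded
convergence. Since $X\sim\mu$, we get $\E[h(Z)]\to\int h\,d\mu$. Up to rescaling $h$, this is
the definition of convergence in distribution, and $h=\eta$ gives $\Vn\to\Vinf$.

(b) Given $B$ and $M>0$, choose an open $O\supseteq B$ with $\lambda(O\setminus B)\le M^{-2}$.
A move that leaves $B$ either leaves $O$ or ends in $O\setminus B$. By Lemma~S,
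\[
e_n(B)\le e_n(O)+\P(Z\in O\setminus B)\le e_n(O)+1/M+\P(W>M).
\]
The variable $W$ is almost surely finite, and its law depends on neither $n$ nor $K$. Letting
$n\to\infty$ (Lemma~E) and then $M\to\infty$ gives $e_n(B)\to0$ for every Borel $B$. Hence
\[
\P(Z\in B)-\mu(B)=e_n(B^c)-e_n(B)\to0,
\]
and \eqref{eq:levels} now tends to $0$ for every Borel $h$, including $h=\eta$.

(c) Where $f_1/f_0<\rho$ we have $\pi_1f_1<\pi_0f_0$, that is, $1-\eta>\frac12$. This set has
$\mu$-mass $\eps$, and $1-\eta\ge0$ elsewhere.
\end{proof}

\noindent\emph{Remark (Principle D).} For any generator $G$ with validity $V(G)$, the
decomposition $1-V(G)=[1-\Vinf]+[\Vinf-V(G)]$ of \citep{hassanat} is an identity. Part~(c)
bounds the first bracket, and parts (a) and~(b) show that the second tends to zero for SMOTE.

\medskip
\noindent\emph{Remark (a fixed training sample).} Validity can also be read conditionally on
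the sample $D$. Since $\E[\eta(X)\mid D]=n^{-1}\sum_i\eta(X_i)$ has mean $\Vinf$ and variance
at most $1/(4n)$,
\[
\E\big|\E[\eta(Z)\mid D]-\Vinf\big|\le\E|\eta(Z)-\eta(X)|+\frac1{2\sqrt n}.
\]
By \eqref{eq:levels}, the validity limits in (a) and (b) therefore also hold in $L^1$ for this
conditional version.

\end{document}
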